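# Predicting nearly as well as the best small tree that a large model can express

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large decision tree often expresses a simple function in a complicated way. If its tests come in an unfortunate order, a function computed by a two-leaf tree may be computed by no pruning except the whole tree. Guarantees stated in terms of the best small pruning then say very little.

We give an on-line algorithm whose guarantee does not depend on how the tests are arranged. Given a tree or forest with $N$ leaves, of any depth, it competes with every function obtainable by relabeling the leaves, and it charges that function only for the size $k$ of its smallest representation as a tree or sum of rules. Its loss exceeds a multiple of the competitor's loss, arbitrarily close to one, by $O(k^{2+\epsilon}\log N)$. For every fixed $\epsilon>0$, its running time is polynomial in $N$, whatever the value of $k$. A corresponding result holds for read-once decision graphs, which may have exponentially many paths.

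The proof constructs a single dictionary of polynomial size in which all of these functions have short expansions. The same construction simplifies any forest, in expected polynomial time, to an equivalent sum of $k^{2+\epsilon}$ rules, where $k$ is the optimum.

## 1. Introduction

A decision-tree learner makes two kinds of choices. It decides which distinctions among instances are available, and it decides in what order to make them. Pruning can remove unnecessary distinctions at the bottom of the tree, but it cannot repair the order. After an irrelevant test at the root, the same structure must be learned separately in each branch. Duplication of this kind is known as the replication problem [13].

Helmbold and Schapire [7] showed how to predict efficiently with a loss bounded by a linear function of the loss and the size of any pruning of a given template tree. We ask whether the size of the pruning can be replaced by the size of the *smallest tree computing the same function*. This can be exponentially smaller. For example, if the template is the complete tree on $d$ boolean attributes and the label is the last attribute, then the only correct pruning has $2^d$ leaves, although two leaves suffice.

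We show that the replacement is possible at polynomial cost, even when both the template and the competitor are forests. Suppose the template has $N$ leaves. Let $f$ be any function obtained by assigning numbers to these leaves, and suppose $f$ is also computed by a tree or forest with $k\le N$ leaves labeled in $[-1,1]$. On every sequence of examples, the loss of our algorithm is at most

$$\frac{L_f+C_\epsilon\,k^{2+\epsilon}(\ln N)/\gamma}{1-3\gamma},$$

where $L_f$ is the loss of $f$ and $\gamma\in(0,1/3)$ is a parameter. The small representation may test attributes in any order, and its leaves need not be unions of leaves of the template.

A bound of this general form is easy to obtain by keeping a weight for every conceivable rule, but there are exponentially many rules. Our main work is to replace them by polynomially many functions, computed from the template before any examples are seen.

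Helmbold and Schapire's method has been extended to decision graphs [6], [15] and made parameter-free [11]. These results measure the competitor by its size inside the template. Treating the leaves as features for on-line linear regression covers all relabelings, but gives bounds that grow polynomially with $N$. Ehrenfeucht and Haussler [5] learn $k$-leaf trees without a template, but they require noise-free data and time $d^{O(\log k)}$.

The closest technique is the Fourier expansion of decision trees used by Kushilevitz and Mansour [9]. If every leaf of the template constrains at most $h$ attributes, it yields a suitable dictionary of size $O(N2^h)$. This settles the problem for forests of logarithmic depth. The results below remove all dependence on the depth and, for decision graphs, on the number of paths.

There is also an off-line literature on simplification. Finding a smallest equivalent decision tree is NP-hard [17], even to within a constant factor [14]. The exact methods of Vidal and Schiffer [16] and McTavish et al. [12] accordingly have no polynomial time bound. By allowing the output to be a sum of rules, we obtain a polynomial-time method whose output has size polynomial in the optimum.

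Several of our tools are borrowed. Describing a union of boxes by its corners is standard in computational geometry [3]. For boolean attributes, our "pivots" are the Shannon and Davio expansions underlying pseudo-Kronecker expressions [4]. Section 5 follows the variable-by-variable plan of Zippel's sparse interpolation [18]. The new ingredient is a way of rationing the choices among expansions so that polynomially many of them serve every competitor.

The generality has a price. Our time per trial is polynomial in $N$, with an exponent that grows rapidly as $\epsilon$ decreases, whereas the time in [7] is linear in the length of one path. Our bound is roughly quadratic in $k$, and our competitors have constant predictions at their leaves.

## 2. Preliminaries

Instances have $d$ numerical attributes. A *box* is a product of intervals, one for each attribute, and we identify it with its indicator function. An *ensemble of size $k$* is a function

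$$f=\sum_{j=1}^k c_jB_j,\qquad |c_j|\le 1,$$

where the $B_j$ are boxes. Each term is a *rule*. A tree whose tests compare attributes with thresholds, and whose $k$ leaves have labels in $[-1,1]$, is an ensemble of size $k$. So is a sum of such trees with $k$ leaves in all.

Until Section 5, the *template* is a tree or forest, represented by the list $\mathcal L$ of its $N\ge2$ leaf boxes. A function is *expressible* if it is a real linear combination of these boxes.

The thresholds of the template divide attribute $i$ into $m_i$ intervals, and expressible functions are constant on the resulting cells. We pick one value from each interval and discard untested attributes. Restricting an ensemble to the chosen values does not increase its size. We may therefore assume that $x_i\in\{1,\dots,m_i\}$ and that $d,m_i\le N$. Each box then has the form $\prod_i(s_i,t_i]$, where $s_i<t_i$ are *cut points* in $\{0,\dots,m_i\}$. We call $s_i$ and $t_i$ its *endpoints* in attribute $i$.

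Learning proceeds in trials. On trial $t$, the learner sees $x^t$, predicts $\hat y^t\in[0,1]$, and is told $y^t\in\{0,1\}$. No assumption is made about the sequence. The losses of the learner and of a function $f$ are

$$L_A=\sum_t|\hat y^t-y^t|,\qquad L_f=\sum_t|f(x^t)-y^t|.$$

We will describe functions by their jumps. Extend $f$ by zero to $x_1=0$ and $x_1=m_1+1$. For each cut point $u$ of the first attribute, put

$$\partial_uf=f(u+1,\cdot)-f(u,\cdot),$$

a function of the remaining attributes. Let $H_u$ be the indicator of $x_1>u$. By telescoping, $f=\sum_uH_u\,\partial_uf$ and $\sum_u\partial_uf=0$. Hence, for every cut point $s$,

$$f=\sum_{u\ne s}(H_u-H_s)\,\partial_uf, \tag{1}$$

and also

$$f=\tfrac12\sum_u(2H_u-1)\,\partial_uf. \tag{2}$$

Each factor $H_u-H_s$ is plus or minus the indicator of an interval. Each factor $2H_u-1$ takes values in $\{-1,1\}$.

For a sequence $v=(v_1,\dots,v_i)$ of cut points, let $\partial_vf$ be the result of taking these jumps in the first $i$ attributes. When $i=d$ this is a number, and we call $v$ a *corner* of $f$ if it is nonzero. The corners of a box are the $2^d$ ways of choosing an endpoint in each attribute, and the jumps there are $\pm1$. By (2), any $v$ with $\partial_vf\not\equiv0$ extends to a corner of $f$.

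We say that $\mathcal L$ *covers* $f$ if every corner of $f$ is a corner of some box in $\mathcal L$. By linearity, every expressible function is covered. This is the only consequence of expressibility that we will use. In Section 4, $\mathcal L$ may be any list of $N$ boxes with $d,m_i\le N$, and repetitions are allowed.

## 3. An inefficient master algorithm

A *dictionary* $D$ is a finite set of functions with values in $[-1,1]$ that contains the constant 1 and is closed under negation. Let $\|f\|_D$ be the least value of $\sum_\phi|c_\phi|$ over all representations $f=\sum_{\phi\in D}c_\phi\phi$.

The master algorithm is a conservative form of the exponentiated gradient algorithm of Kivinen and Warmuth [8]. It has parameters $R>0$ and $\gamma\in(0,1/3)$, and it keeps a weight $w_\phi$, initially 1, for each $\phi\in D$. On trial $t$ it does the following.

- **Prediction.** Compute $r^t=R\sum_\phi w_\phi\phi(x^t)/\sum_\phi w_\phi$. Predict $(r^t-\gamma)/(1-2\gamma)$, clipped to $[0,1]$.
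- **Update.** Put $\sigma^t=1-2y^t$ and $e^t=\sigma^t(r^t-y^t)$. If $e^t>\gamma$, multiply each $w_\phi$ by $\exp(-\gamma\sigma^t\phi(x^t)/R)$.

**Lemma 1.** *If $\|f\|_D\le R$, then*

$$L_A\le\frac{L_f+R^2(\ln|D|)/\gamma}{1-2\gamma}.$$

**Proof:** The loss on trial $t$ is $(e^t-\gamma)/(1-2\gamma)$, clipped to $[0,1]$. It is therefore zero outside the set $U$ of trials on which an update is made.

By Hoeffding's lemma, each update increases $\ln\sum_\phi w_\phi$ by at most

$$-\gamma\sigma^tr^t/R^2+\gamma^2/(2R^2).$$

Since $D$ is closed under negation, $f/R$ is a convex combination of its members. The logarithm of the largest final weight is thus at least $-\gamma\sum_{t\in U}\sigma^tf(x^t)/R^2$. Comparing these bounds gives

$$\sum_{t\in U}\bigl(\sigma^t(r^t-f(x^t))-\gamma/2\bigr)\le R^2(\ln|D|)/\gamma.$$

Finally, $\sigma^t(r^t-f(x^t))\ge e^t-|f(x^t)-y^t|$. Hence $\sum_{t\in U}(e^t-\gamma)\le L_f+R^2(\ln|D|)/\gamma$. □

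If $D$ consists of all boxes and their negations, every ensemble of size $k$ has $\|f\|_D\le k$. The master algorithm then competes with all small ensembles, but it takes time exponential in $d$ on each trial.

## 4. An efficient implementation

We now construct a dictionary of polynomial size in which every covered ensemble of size $k$ has norm $O(k^{1+\epsilon})$.

We expand $f$ one attribute at a time, using (1) or (2). A fixed sequence of choices can fragment a small ensemble badly, while allowing all choices can produce exponentially many functions. We therefore give each step a random default choice, which is free, and charge for any departure from it. The charges depend only on the template.

Fix a budget $Q\ge1$. We build a random *expansion tree*. A node at depth $i$ carries a sequence $v$ of $i$ cut points, a function $\phi$ of the first $i$ attributes, and a *credit*. The root has the empty sequence, $\phi=1$, and credit 1.

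Let $n_v$ be the number of boxes in $\mathcal L$ having $v_j$ as an endpoint in attribute $j$ for every $j\le i$. Every node will have $n_v\ge1$. At a node of depth $i<d$, put

$$\tau(u)=n_{vu}/n_v$$

for each cut point $u$ of attribute $i+1$. Each box has two endpoints in that attribute, so

$$0\le\tau(u)\le1,\qquad\sum_u\tau(u)=2.$$

Call the two cut points with largest $\tau$ *major*, breaking ties in a fixed way, and call the others *minor*. Every minor point has $\tau(u)\le2/3$. Let $\eta$ be the sum of $\tau$ over the minor points.

The node has the following *moves*. Each node tosses its own independent fair coin.

| Move | Factor for child $u$ | Discount |
|---|---|---|
| Default: pivot at the major point $s$ chosen by the coin | $H_u-H_s$ | $1$ |
| Pivot at a specified major point $s$ | $H_u-H_s$ | $\eta/32$ |
| Pivot at a specified minor point $s$ | $H_u-H_s$ | $\tau(s)/32$ |
| Even move | $2H_u-1$ | $\eta/32$ |

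A move is *allowed* if the node's credit times the discount is at least $1/Q$. Every allowed move creates one child for each $u$ with $\tau(u)>0$, except that a pivot omits $u=s$. The child carries the sequence $vu$, the function $\phi$ times the listed factor, and the credit times the discount. The functions at depth $d$ will form the dictionary.

We first check that the tree is small.

**Lemma 2.** *The expected number of nodes at each depth is at most $N^5Q$.*

**Proof:** Give each node the potential $(\text{credit})\cdot n_v^5$. Relative to their parent, the children of the default move have expected total potential

$$\frac12\sum_{u\text{ major}}\tau(u)^5+\sum_{u\text{ minor}}\tau(u)^5\le\frac{2-\eta}{2}+\Bigl(\frac23\Bigr)^4\eta\le1-\frac\eta4 .$$

The discounts of all the other moves sum to $\eta/8$, and $\sum_u\tau(u)^5\le2$. Their children therefore contribute at most $\eta/4$.

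Thus the expected total potential at each depth is at most that of the root, which is $N^5$. Every node has potential at least $1/Q$. □

Next we show that every competitor has a good move at every node. In the following lemma, $\kappa(u)$ will be the fraction of the competitor's remaining boxes that have endpoint $u$. Part (a) limits the fragmentation caused by the move. Part (b) says that its discount is paid for by a decrease in the size of the template or of the competitor.

**Lemma 3.** *For each $\lambda\in(0,1]$ there is a constant $b$ with the following property. Let $\theta\in(0,1]$, let $0\le\kappa(u)\le1$ with $\sum_u\kappa(u)=2$, and put*

$$z(u)=\tau(u)^\theta\kappa(u).$$

*Then one can choose a move, without looking at the coin, such that:*

*(a) the expected sum of $z(u)^{1+\lambda}$ over its children is at most 1, or at most 2 if it is the even move;*

*(b) its discount is at least $z(u)^{b/\theta}$ for every child $u$.*

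*When $\lambda=1$, the even move is not needed.*

**Proof:** Put $\delta=2^{-1/\lambda}$, and choose $b\ge10$ so that $(1-\delta/2)^b\le\delta/32$. Note that $z(u)\le1$ and $\sum_uz(u)\le2$.

Suppose first that $z(u)\le\delta$ for every minor $u$. We choose the default move, for which (b) is immediate. Each major point is omitted with probability $1/2$, and each minor point satisfies $z(u)^{1+\lambda}\le z(u)/2$. The expected sum is at most $\frac12\sum_uz(u)\le1$.

Now suppose that some minor point $w$ has $z(w)>\delta$. Then $\eta\ge\tau(w)\ge\delta^{1/\theta}$. Since $\theta\le1$,

$$z(u)\le1-\delta/2\quad\Longrightarrow\quad z(u)^{b/\theta}\le(\delta/32)^{1/\theta}\le\eta/32. \tag{3}$$

Also, since $(2/3)^9<1/32$, for every minor point $u'$ we have

$$z(u)\le z(u')\quad\Longrightarrow\quad z(u)^{b/\theta}\le\tau(u')^b\le\tau(u')/32. \tag{4}$$

Let $s$ maximize $z$. The pivot at $s$ satisfies (b) for every $u\neq s$:

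- If $s$ is minor, apply (4) with $u'=s$.
- If $s$ is major and $u$ is minor, apply (4) with $u'=u$, and use $\tau(u)\le\eta$.
- If both are major, then $2z(u)\le z(u)+z(s)\le2-z(w)<2-\delta$, so (3) applies.

When $\lambda=1$, this pivot also satisfies (a), because

$$\sum_{u\ne s}z(u)^2\le z(s)(2-z(s))\le1.$$

For general $\lambda$, write $z(s)=1-a$. If $a\ge\delta/2$, we choose the even move instead. It satisfies (a) because $\sum_uz(u)\le2$, and it satisfies (b) by (3).

If $a<\delta/2$, we pivot at $s$. The values $z(u)$ with $u\ne s$ are at most $1-a$, and their sum is at most $1+a$. By convexity,

$$\sum_{u\ne s}z(u)^{1+\lambda}\le(1-a)^{1+\lambda}+(2a)^{1+\lambda}\le1-a+2a\delta^\lambda=1.\qquad\square$$

The parameter $\theta$ sets the rate of exchange between shrinking the template and shrinking the competitor. It appears only in the analysis, so we may choose it to suit $k$.

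**Lemma 4.** *Fix $\lambda,\alpha\in(0,1]$, and let $Q=N^{b(1+1/\alpha)}$. For any boxes $B_1,\dots,B_k$ with $2\le k\le N$, there is a random variable $S\ge0$ with*

$$\mathbb E S\le k^{(1+\alpha)(1+\lambda)}$$

*such that every covered ensemble $f=\sum_jc_jB_j$ is a linear combination of the functions at depth $d$, with coefficients of total absolute value at most $S$.*

*When $\lambda=1$, the combination uses only pivots and has at most $S$ terms. This last assertion holds for arbitrary coefficients $c_j$.*

**Proof:** Define $k_v$ from $B_1,\dots,B_k$ as $n_v$ was defined from $\mathcal L$. Put

$$\theta=\frac{\alpha\ln k}{\ln N},\qquad Z_v=n_v^\theta k_v .$$

At the root, this quantity is $Z=N^\theta k=k^{1+\alpha}$, and $Z^{b/\theta}=Q$.

Call $v$ *open* if $Z_v>0$, in which case $Z_v\ge1$. If $v$ is not open, then $\partial_vf\equiv0$. When $k_v=0$ this follows from the representation of $f$. When $n_v=0$ it follows because $f$ is covered.

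Starting at the root, select nodes as follows. At a selected node of depth less than $d$, apply Lemma 3 with $\kappa(u)=k_{vu}/k_v$, and select the open children of the chosen move. Observe that $z(u)=Z_{vu}/Z_v$.

By part (b) and induction, a selected child with sequence $v$ receives credit at least $(Z_v/Z)^{b/\theta}\ge1/Q$. So whenever the chosen move has an open child, it is allowed. All selected nodes therefore belong to the expansion tree.

Give each node the *scale* $2^{-j}$, where $j$ is the number of even moves leading to it. Applying (1) or (2) to $\partial_vf$ at each selected node, and dropping the terms that are not open, we obtain

$$f=\sum(\text{scale})\cdot(\partial_vf)\cdot\phi, \tag{5}$$

where the sum is over selected nodes of depth $d$.

Let $S_i$ be the sum of $(\text{scale})\cdot Z_v^{1+\lambda}$ over selected nodes of depth $i$. These nodes are determined by the coins at smaller depths. Part (a) therefore gives $\mathbb ES_{i+1}\le\mathbb ES_i$. Take $S=S_d$, so that $\mathbb ES\le Z^{1+\lambda}$. Neither the selection nor $S$ depends on the coefficients $c_j$.

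At a selected node of depth $d$, we have $|\partial_vf|\le k_v\le Z_v^{1+\lambda}$. This bounds the coefficients in (5). When $\lambda=1$, every scale is 1, and each term of (5) contributes at least 1 to $S$. □

Repetition now gives one dictionary for all competitors.

**Lemma 5.** *Fix $\epsilon\in(0,1]$. In time polynomial in $N$, one can construct a random dictionary $D$ with the following property. With probability at least $1-2^{-N}$, simultaneously for all $2\le k\le N$ and all covered ensembles $f$ of size $k$,*

$$\|f\|_D\le4k^{1+\epsilon}.$$

*One can likewise construct a dictionary consisting only of boxes and their negations, with $\|f\|_D\le4k^3$.*

**Proof:** Take $\alpha=\lambda=\epsilon/3$, so that $(1+\alpha)(1+\lambda)\le1+\epsilon$. Build an expansion tree, abandoning it if it exceeds $4(d+1)N^5Q$ nodes. Fix $B_1,\dots,B_k$. By Lemmas 2 and 4 and Markov's inequality, with probability at least $1/2$ the tree is completed and $S\le4k^{1+\epsilon}$.

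There are at most $N(N+1)^{2dN}=2^{O(N^2\log N)}$ lists $B_1,\dots,B_k$. Hence, with the stated probability, $O(N^3)$ independent trees include a successful one for every list. Let $D$ consist of their depth-$d$ functions, the constant 1, and the negations of these.

For the second statement, take $\lambda=1$ and $\alpha=1/2$, and omit the even moves. □

It remains to remove the need to know $k$. Construct $D$ with $\epsilon/2$ in place of $\epsilon$. For each $k=2,\dots,N$, run a copy of the master algorithm with $R=4k^{1+\epsilon/2}$.

Combine the copies as in Littlestone and Warmuth [10]: give a copy with cumulative loss $L$ the weight $(1-\gamma)^L$, and predict with the weighted average. A trial on which the combination has loss $\ell$ multiplies the total weight by at most $1-\gamma\ell$. So, for the final loss $L$ of any copy,

$$L_A\le\frac{L\ln(1/(1-\gamma))+\ln N}{\gamma}\le\frac{L}{1-\gamma}+\frac{\ln N}{\gamma}.$$

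Since $\ln|D|=O_\epsilon(\ln N)$, Lemma 1 now gives our main result.

**Theorem 1.** *For every $\epsilon\in(0,1]$ there are a constant $C_\epsilon$ and an algorithm with the following properties. It is given $\gamma\in(0,1/3)$ and a tree or forest with $N$ leaves. Its preprocessing time and its time per trial are polynomial in $N$. With probability at least $1-2^{-N}$ over the preprocessing,*

$$L_A\le\frac{L_f+C_\epsilon\,k^{2+\epsilon}(\ln N)/\gamma}{1-3\gamma}$$

*holds simultaneously for all sequences of examples and all expressible ensembles $f$ of size $k$, where $2\le k\le N$. The same holds for any list of $N$ boxes with $d,m_i\le N$ and all ensembles that it covers.*

## 5. Decision graphs as templates

In this section the attributes are boolean, and we write their values as 0 and 1. Each attribute has three cut points, with jumps $f|_0$, $f|_1-f|_0$ and $-f|_1$.

A decision graph is *read-once* if no path tests an attribute twice. Different paths may use different orders. Let $g_j$ indicate that an instance reaches node $j$. The span of these functions contains every relabeling of the leaves. Theorem 1 does not apply directly, since $g_j$ may require exponentially many boxes.

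We need only one property of the graph. Let $\tilde g$ denote the multilinear polynomial agreeing with $g$ on $\{0,1\}^d$. Label the two edges leaving a test of $x_i$ by $x_i$ and $1-x_i$. Then $\tilde g_j$ is the sum, over paths to $j$, of the products of the edge labels. It can be evaluated in one pass through the graph.

More generally, put $\omega=e^{\pi\sqrt{-1}/3}$. Let $g_1,\dots,g_N$, with $d\le N$, be any rational-valued functions whose multilinear polynomials can be evaluated exactly in polynomial time over $\mathbb Q(\omega)$. Let $W$ be their real span. Call an ensemble *integral* if its coefficients lie in $\{-1,0,1\}$, as they do for a classification tree. Let $\mathcal F$ be the set of integral ensembles of size at most $N$ that belong to $W$.

We will find a short list of boxes covering all of $\mathcal F$. The first step is a test for nonzero ensembles that keeps all coefficients bounded.

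**Lemma 6.** *Let $g\not\equiv0$ be an integral ensemble of size $k$ on $r$ attributes. If $\xi$ is uniform in $\{\omega,\bar\omega\}^r$, then $\tilde g(\xi)\ne0$ with probability at least $1/k^2$.*

**Proof:** Since $1-\omega=\bar\omega$, every box evaluates at $\xi$ to a sixth root of unity. Thus $|\tilde g(\xi)|\le k$. We also have

$$\mathbb E|\tilde g(\xi)|^2=2^{-r}\sum_v(\partial_vg)^2,$$

where $v$ ranges over sequences of length $r$. For $r=1$, both sides equal $g(0)^2-g(0)g(1)+g(1)^2$. For general $r$, both sides are the $r$-fold tensor power of this form.

A nonzero function has at least two nonzero jumps in its first attribute, because its jumps determine it and sum to zero. By induction, $g$ has at least $2^r$ corners. Its jumps are integers, so $\mathbb E|\tilde g(\xi)|^2\ge1$. The lemma follows. □

We also use the following result of Awerbuch and Kleinberg [1]. Given a linear optimization oracle for a compact set $K$ spanning $\mathbb R^n$, one can find, in polynomial time, points $h_1,\dots,h_n\in K$ such that every point of $K$ is a linear combination of them with coefficients in $[-2,2]$. Such points are called a *2-approximate barycentric spanner*.

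**Lemma 7.** *In polynomial time, one can construct a list of $O(N^{10})$ boxes that, with probability at least $1-2^{-N}$, covers every member of $\mathcal F$.*

**Proof:** We construct lists $\mathcal L_0,\dots,\mathcal L_d$, where $\mathcal L_i$ consists of boxes on the first $i$ attributes. The invariant is:

> If $v$ has length $i$ and $\partial_vf\not\equiv0$ for some $f\in\mathcal F$, then $v$ is a corner of a box in $\mathcal L_i$.

The list $\mathcal L_0$ contains the box with no attributes. Given $\mathcal L_{i-1}$, replace each box $B$ by $B\times\{0\}$ and $B\times\{1\}$. These two intervals have all three cut points among their endpoints, so the resulting list $\mathcal L'$ satisfies the invariant for $i$. We must shorten it so that the lists do not keep doubling.

*Eliminating the later attributes.* There are $2^{O(N^2)}$ integral ensembles of size at most $N$ on the last $d-i$ attributes. Draw $O(N^4)$ points $\xi$ as in Lemma 6. With high probability, each nonzero such ensemble is nonzero at one of these points.

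For each point $\xi$, define two real linear maps by

$$\tilde f(x,\xi)=(\Lambda_{\xi,0}f)(x)+\omega\,(\Lambda_{\xi,1}f)(x),\qquad x\in\{0,1\}^i.$$

The sixth roots of unity are $\pm1$, $\pm\omega$ and $\pm(\omega-1)$. So, for each of these maps $\Lambda$ and each $f\in\mathcal F$, the function $\Lambda f$ is an integral ensemble of size at most $N$.

For $v$ of length $i$, the function $\partial_vf$ is also an integral ensemble of size at most $N$, and taking these jumps commutes with evaluation at $\xi$. Hence

$$\partial_vf\not\equiv0\quad\Longleftrightarrow\quad v\text{ is a corner of }\Lambda f\text{ for some }\Lambda. \tag{6}$$

In particular, $\mathcal L'$ covers every $\Lambda f$. Pad $\mathcal L'$ to length at least $N$ and apply the second part of Lemma 5. This gives a dictionary $D$ of signed boxes such that $\|\Lambda f\|_D\le R=4N^3$ for all $\Lambda$ and all $f\in\mathcal F$. The essential point is that $R$ does not depend on the length of $\mathcal L'$.

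*Finding representatives.* For each $\Lambda$, consider the polytope

$$K=\{h\in\Lambda W:\|h\|_D\le R\}.$$

It has dimension at most $N$ and contains $\Lambda f$ for every $f\in\mathcal F$.

We can optimize over $K$ by linear programming, using the constraints $\sum_\phi|c_\phi|\le R$ and $\sum_\phi c_\phi\phi=\sum_ja_j\Lambda g_j$. To impose the latter identity, evaluate the multilinear polynomials at $|D|+N$ random integer points from an exponentially large range. By the Schwartz–Zippel lemma [18], with high probability each point lowers the dimension of the space of combinations vanishing at all previous points, until only the zero function remains.

We can thus find the span of $K$, and then a 2-approximate barycentric spanner $h_1,\dots,h_n$ within that span. Each $h_j$ comes with a representation over $D$ of total weight at most $R$.

*Sampling boxes.* From each representation, draw $O(N^2R)$ boxes, with probabilities proportional to the absolute values of their coefficients. Let $\mathcal L_i$ contain all the boxes drawn, for all $j$ and $\Lambda$.

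Suppose $v$ is a corner of $\Lambda f$ for some $f\in\mathcal F$. Then $|\partial_v\Lambda f|\ge1$, so $|\partial_vh_j|\ge1/(2N)$ for some $j$. Each box drawn from that representation therefore has $v$ as a corner with probability at least $1/(2NR)$. There are at most $3^N$ sequences $v$, so with high probability all such corners are covered. By (6), this restores the invariant.

The new list has length $O(N^4\cdot N\cdot N^2R)=O(N^{10})$, regardless of the length of its predecessor. There are polynomially many random steps. Each fails with probability exponentially small in $N$, and increasing the constants makes the total at most $2^{-N}$. □

Applying Theorem 1 to this list, padded if necessary, gives the following.

**Theorem 2.** *Suppose the template is a read-once decision graph with $N$ nodes, or any family $g_1,\dots,g_N$ as above. Then, with polynomial preprocessing time and polynomial time per trial, the loss bound of Theorem 1 holds, with a larger constant $C_\epsilon$, for every integral ensemble of size $2\le k\le N$ in the span of the template. The preprocessing succeeds with probability at least $1-2^{1-N}$.*

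## 6. Other applications and extensions

The expansion tree can also simplify a model whose labels are already known. Let $f$ be given as a labeled forest. Build the tree with $\lambda=1$ and $\alpha=\epsilon/2$, omitting even moves. By (1), choosing one allowed move at each node reached gives an exact representation of $f$ as a weighted sum of boxes.

The shortest such representation can be found from the bottom up. A node at depth $d$ has cost 1 if $\partial_vf\ne0$, and cost 0 otherwise. The cost of any other node is the minimum, over its allowed moves, of the total cost of that move's children.

Now apply Lemma 4 to the boxes of an optimal representation of $f$. Use its moves at selected nodes that have a selected child, and use default moves everywhere else. The default moves added in this way expand only zero functions, so the total cost is at most $S$. This proves the following.

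**Theorem 3.** *Fix $\epsilon\in(0,1]$. There is an algorithm that, in expected polynomial time, converts any tree or forest into an exactly equivalent weighted sum of boxes. If the function can be written as a weighted sum of $k\ge2$ boxes, the expected number of boxes in the output is at most $k^{2+\epsilon}$.*

Pivots use only addition and subtraction. Theorem 3 therefore also holds modulo 2, where it applies to minimizing an exclusive-or of conjunctions.

By Lemma 7, the same procedure simplifies an integral ensemble given only a bound on its size and a way of evaluating its multilinear polynomial. To compute a jump $\partial_vf$, substitute one variable for all attributes in which $v$ takes the middle cut point, and fix the others as $v$ prescribes. If there are $j$ such attributes, the jump is, up to a known sign, the coefficient of degree $j$, which can be found by interpolation. For example, Beimel et al. [2] learn boolean decision trees exactly from membership and equivalence queries, but their output is a multiplicity automaton. The multilinear polynomial of such an automaton is a product of matrices. A $k$-leaf tree learned in this way can thus be converted, in expected polynomial time, to $O(k^{2+\epsilon})$ weighted rules.

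The existence of a small dictionary needs no assumption about the features. Let $W$ be any $N$-dimensional space of functions on our grid. From the ensembles of size at most $N$ in $W$, choose a basis for their span. The at most $N^2$ boxes of this basis cover all of them. So the bound of Theorem 1 is attainable with polynomial time per trial for every linear model, although we no longer bound the preprocessing time.

Two questions remain. The first is whether $k^{2+\epsilon}$ can be lowered to $k$ when the competitor is a single tree. The second is how far exact expressibility can be relaxed. Removing it altogether would give a polynomial-time algorithm for learning parities of logarithmically many attributes in the presence of noise, and no such algorithm is known.
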